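\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}_{\cO}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the cost of bringing a micropolar fluid to rest\\ with one component of the torque}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the three-dimensional micropolar system of Guerrero and Cornilleau, with a coefficient $b\in[0,1]$ in front of the grad-div term ($b=1$ in their work). For $b>0$, one component of a localized torque brings data of size $\delta\le cb^{12}$ to rest at cost $Cb^{-6}\delta^{1/2}$, in any smooth bounded domain and any time. We prove a matching lower bound when the domain is a solid of revolution about the direction of the torque, the control region stays away from the boundary and the time is short. In that setting, for $b=0$, some arbitrarily small data cannot be brought to rest by small controls. Two components suffice for small data, at linear cost, if $b=0$ or if $(1+b)/b^2$ is not an eigenvalue of the linearized operator.
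\end{abstract}

\tableofcontents

\section*{Introduction}

Throughout, $\Omega\subset\R^3$ is a bounded domain with $C^\infty$ boundary, $\cO\subset\Omega$ is open and nonempty, and $T>0$. The velocity $y$ and the angular velocity $\omega$ of a micropolar fluid \cite{L} subject to a torque $v$ located in $\cO$ solve
\begin{equation}\label{system}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=\nabla\times\omega,\quad \nabla\cdot y=0&\text{in }Q:=(0,T)\times\Omega,\\
\omega_t-\Delta\omega-b\nabla(\nabla\cdot\omega)+(y\cdot\nabla)\omega=\nabla\times y+\one v&\text{in }Q,\\
y=\omega=0&\text{on }(0,T)\times\partial\Omega,\\
(y,\omega)(0,\cdot)=U_0:=(y_0,\omega_0)&\text{in }\Omega.
\end{array}\right.
\end{equation}
The number $b\in[0,1]$ is the ratio of the two angular viscosities. For $b=1$, this is the three-dimensional system of Guerrero and Cornilleau \cite{GC} with no control in the first equation. We use the spaces
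$$
H=\{w\in L^2(\Omega)^3:\ \nabla\cdot w=0,\ w\text{ tangent to }\partial\Omega\},\qquad V=H\cap H^1_0(\Omega)^3,
$$
together with $\cH=H\times L^2(\Omega)^3$ and $\cV=V\times H^1_0(\Omega)^3$. Solutions are always strong, that is,
$$
U=(y,\omega)\in C([0,T];\cV)\cap L^2(0,T;H^2(\Omega))\cap H^1(0,T;\cH).
$$
A \emph{null control} for $U_0\in\cV$ is a function $v\in L^2(Q)^3$ for which \eqref{system} has a solution with $U(T)=0$.

By \cite[Theorem 1]{GC}, every small $U_0$ has a null control when $b=1$. That control has three components. We ask how many of them can be removed, and at what price. The first result is a lower bound for a torque parallel to $e_3=(0,0,1)$.

\begin{theorem}\label{Lower}
Assume that $\Omega$ is invariant under the rotations about the $x_3$-axis and that $\overline\cO\subset\Omega$. There exist a nonzero divergence-free field $\varphi_*\in C_c^\infty(\Omega)^3$ and $c>0$, depending only on $\Omega$ and $\cO$, with the following property. For $b\in[0,1]$ and $T,\delta\in(0,c]$, every null control $v=he_3$ for $U_0=(\delta\varphi_*,0)$ satisfies
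$$
\|h\|_{L^2(Q)}\ge c\,\min\left\{\frac1{T^{3/4}},\ \frac{\delta^{1/2}}{b^6T^3}\right\}.
$$
In particular, if $b=0$, then $\|h\|_{L^2(Q)}\ge cT^{-3/4}$ however small $\delta$ is.
\end{theorem}

No symmetry of $\cO$ or of $h$ is required, and $\cO$ may fill all of $\Omega$ but a thin layer. The next result shows that the powers of $\delta$ and $b$ are exact.

\begin{theorem}\label{One}
Let $\Omega$, $\cO$ and $T$ be arbitrary. There exist $c,C>0$ such that, for every $b\in(0,1]$, every $U_0\in\cV$ with $\|U_0\|_{H^1(\Omega)}\le cb^{12}$ has a null control $v=he_3$ with
$$
\|h\|_{L^\infty(Q)}\le Cb^{-6}\|U_0\|_{H^1(\Omega)}^{1/2}.
$$
\end{theorem}

To state the last result, let $P$ be the Leray projector and let $A$ be the linearized operator,
\begin{equation}\label{A}
A(\varphi,\psi)=\big(-P\Delta\varphi-\nabla\times\psi,\ -\Delta\psi-b\nabla(\nabla\cdot\psi)-\nabla\times\varphi\big),\qquad D(A)=\cV\cap H^2(\Omega)^6 .
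\end{equation}

\begin{theorem}\label{Two}
Let $\Omega$, $\cO$ and $T$ be arbitrary. Assume that $b=0$, or that $b\in(0,1]$ and $(1+b)/b^2$ is not an eigenvalue of $A$. There exist $c,C>0$, which may depend on $b$, such that every $U_0\in\cV$ with $\|U_0\|_{H^1(\Omega)}\le c$ has a null control $v=(v_1,v_2,0)$ with $\|v\|_{L^\infty(Q)}\le C\|U_0\|_{H^1(\Omega)}$.
\end{theorem}

For the system of \cite{GC}, one component is thus enough to reach the rest state, but the cost is the square root of the size of the data and in general no less. More generally, suppose that one wants local null controllability by small controls for all $\Omega$, $\cO$ and $T$. Then the least number of components of the torque is one if $b>0$ and two if $b=0$. The transition is quantitative. In the geometry of Theorem \ref{Lower} and for a fixed small $T$, consider the largest ball of $\cV$ centered at $0$ whose elements all have a null control $he_3$ with $\|h\|_{L^2(Q)}\le1$. Its radius lies between two constant multiples of $b^{12}$.

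The controllability of micropolar fluids with both a force and a torque was proved in \cite{FCG}. For the three-dimensional Navier--Stokes system, two components of a force give local null controllability \cite{CG}. With one component the linearized system may fail to be controllable in symmetric domains \cite{LZ}, but the nonlinear term restores controllability. This was shown locally by Coron and Lissy \cite{CL}, and globally in the recent preprints \cite{LLWZ,HLZZ}. Theorem \ref{Lower} shows that for a torque the nonlinear term can work against the control. It is a quadratic obstruction in the sense of \cite{M,BM}. In those works the control is a single function of time, whereas here it is an arbitrary function of $(t,x)$. We know of no earlier result for \eqref{system} with a torque having vanishing components.

The mechanism is as follows. To first order, a torque along $e_3$ moves the fluid horizontally. The stress $y\otimes y$ then has a sign when tested against the gradient of $(x_1,x_2,-2x_3)$, a field familiar from the integral identities of \cite{DS}. Only the transport of $(\omega_1,\omega_2)$ can compete with this term, and at frequency $\nu$ its relative size is $b^2\nu$. The control must therefore reach the frequency $b^{-2}$. Since three derivatives separate the torque from the velocity, this costs $b^{-6}$.

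For Theorem \ref{One}, we control a linear problem by a fictitious stress, realize this stress as the mean of a product of waves, and iterate in time as in \cite{LR}. For the Navier--Stokes system, a scheme of this kind is carried out in \cite[Section 3.1]{HLZZ}; see also \cite{LLWZ}, and \cite{AS} for the use of fast oscillations. Here the waves act through the couple stress $y\otimes\omega$, and all estimates have to be sharp in $b$. The linear problem is handled by a spectral inequality, which we prove by harmonic extension in the manner of \cite{JL}. See \cite{CSL,CFS} for spectral inequalities for the Stokes operator.

\begin{remark}
We only consider the target $0$, while \cite[Theorem 1]{GC} also covers trajectories $(0,\overline p,\overline\omega)$. For $b=0$, Theorem \ref{Lower} says nothing about long times or about controls larger than $cT^{-3/4}$. We do not claim that the powers of $T$ are optimal.
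\end{remark}

Section \ref{S1} contains the two main estimates, a drift inequality and a spectral inequality. The theorems are deduced from them in Section \ref{S2}. The classical facts that we use are stated in the appendix.

\section{Drift and spectral estimates}\label{S1}

\subsection{Statement of the inequalities}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. We abbreviate $L^p(0,T;H^s)$ to $L^pH^s$ and set $\|z\|_X=\|z\|_{L^\infty H^1}+\|z\|_{L^2H^2}$. Repeated indices are summed. Unless otherwise stated, the constants $C$ and those implied by $\lesssim$ depend only on $\Omega$, $\cO$ and the orders of differentiation involved. System \eqref{system} reads
$$
U_t+AU+\cN(U,U)=(0,\one v),\qquad \cN\big((y,\omega),(y',\omega')\big):=\big(P(y\cdot\nabla)y',(y\cdot\nabla)\omega'\big).
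$$
The operator $A$ is self-adjoint in $\cH$, has compact resolvent, and satisfies $A\ge-1$ (Lemma \ref{linear}).

In the geometry of Theorem \ref{Lower}, fix $\chi_0,\chi_1,\chi_2\in C_c^\infty(\Omega)$ such that $\chi_0=1$ near $\overline\cO$, $\chi_1=1$ near $\operatorname{supp}\chi_0$, $\chi_2=1$ near $\operatorname{supp}\chi_1$, and $\chi_2$ is invariant under the rotations. Set
$$
\varphi_*=\nabla\times\big(\chi_2\,x_3\,(x_2,-x_1,0)\big),\qquad \Phi_*=(\varphi_*,0).
$$
Then $\varphi_*=(x_1,x_2,-2x_3)$ near $\operatorname{supp}\chi_1$.

\begin{proposition}\label{Drift}
Let $\Omega$ and $\cO$ be as in Theorem \ref{Lower}. There exist $\varepsilon_0\in(0,1)$ and $C>0$ such that, if $b\in[0,1]$ and
$$
\varepsilon:=T+\|U_0\|_{H^1}+T^{3/4}\|h\|_Q\le\varepsilon_0,
$$
then every solution of \eqref{system} with $v=he_3$ satisfies
\begin{equation}\label{drift}
\langle y(T),\varphi_*\rangle\ge\langle U_0,e^{-TA}\Phi_*\rangle+\tfrac14\|y\|_Q^2-C\|U_0\|^2-CT^6b^{12}\|h\|_Q^2 .
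\end{equation}
\end{proposition}

In the second estimate $\Omega$ and $\cO$ are arbitrary. Fix a ball $\cO_0$ with $\overline\cO_0\subset\cO$. Let $E_\Lambda$ be the span of the eigenfunctions of $A$ with eigenvalue at most $\Lambda$. For $\Phi=(\varphi,\psi)$, set
$$
B_1\Phi=(\partial_2\psi_1,\partial_1\psi_2,\psi_3),\qquad B_2\Phi=(\psi_1,\psi_2).
$$

\begin{proposition}\label{Spectral}
There exists $\Lambda_0$ such that
\begin{equation}\label{spectral}
\|\Phi\|\le \exp(\Lambda^{9/10})\sum_{j=0}^3\|BA^j\Phi\|_{H^1(\cO_0)}\qquad\text{for all }\Lambda\ge\Lambda_0,\ \Phi\in E_\Lambda,
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $B=B_1$ and $b\in[0,1]$, with $\Lambda_0$ independent of $b$;
\item[(b)] $B=B_2$ and $b$ is fixed as in Theorem \ref{Two}.
\end{itemize}
\end{proposition}

Both the lower and the upper bound use a scalar potential for the flows created by a torque along $e_3$. Let
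$$
L=\partial_t-\Delta,\qquad L_b=\partial_t-(1+b)\Delta,\qquad M=L-b\nabla(\nabla\cdot\ ),
$$
and, for a scalar function $G$,
$$
Y[G]=\nabla\times(L_bG\,e_3),\qquad W[G]=LL_bG\,e_3+b\nabla\partial_3LG .
$$
Since $M(fe_3)=Lf\,e_3-b\nabla\partial_3f$ and $M\nabla f=\nabla L_bf$ for scalar $f$, we have
\begin{equation}\label{potential}
LY[G]=\nabla\times W[G],\qquad MW[G]=L^2L_bG\,e_3,\qquad M\nabla\partial_3G-\nabla\times Y[G]=\Delta L_bG\,e_3 .
\end{equation}

\subsection{Proof of Proposition \ref{Drift}}

We compare $y$ with an exactly horizontal field $\tilde y$. The errors must be bounded in terms of $\|\tilde y\|_Q$, which may be much smaller than $\|h\|_Q$. The number $\varepsilon_0$ is decreased when needed.

\subsubsection{Estimate of the horizontal flow}

Extend $\one h$ by zero, and let $g$ be the solution of $L^2L_bg=\one h$ in $\R\times\R^3$ given by $g=E*(\one h)$. Here $E=0$ for $t\le0$ and
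$$
E(t,x)=\int_0^t(t-s)\,\Gamma(t+bs,x)\,ds\quad\text{for }t>0,
$$
where $\Gamma$ is the heat kernel. Then $g=0$ for $t<0$. Taking the Fourier transform of $e^{-t}g$, we get
\begin{equation}\label{greg}
\|\partial_t^j\partial_x^\beta g\|_{L^2((-\infty,T)\times\R^3)}\lesssim\|h\|_Q\qquad\text{for }2j+|\beta|\le6.
\end{equation}
Define
$$
G=\chi_1g,\quad a=L_bG,\quad \tilde y=Y[G]=(\partial_2a,-\partial_1a,0),\quad\tilde\omega=W[G],\quad m=\|\tilde y\|_Q .
$$
These functions are supported in $\operatorname{supp}\chi_1$ and vanish at $t=0$. By \eqref{greg}, $\|\tilde y\|_{L^2H^3}+\|\tilde y_t\|_{L^2H^1}\lesssim\|h\|_Q$. Hence $\|\tilde y\|_{L^\infty H^2}\lesssim\|h\|_Q$ and $\|\tilde y\|_{L^\infty H^1}\lesssim T^{1/2}\|h\|_Q$. Agmon's inequality and interpolation then give
\begin{equation}\label{ytilde}
T^{1/2}\|\tilde y\|_{L^\infty(Q)}\lesssim T^{3/4}\|h\|_Q\le\varepsilon,\qquad \|\tilde y\|^2_{L^2H^{1/2}(\R^3)}\lesssim m^{5/3}\|h\|_Q^{1/3}.
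\end{equation}

By \eqref{potential}, $L\tilde y=\nabla\times\tilde\omega$ and $M\tilde\omega=(\one h+h_0)e_3$, where $h_0=[L^2L_b,\chi_1]g$. We claim that
\begin{equation}\label{h0}
\|h_0\|_Q\lesssim m .
\end{equation}
Indeed, $(1-\chi_0)\one h=0$ and $g=G$ near $\operatorname{supp}\chi_0$, so that
$$
(1-\chi_0)g=-E*\big([L^2L_b,\chi_0]G\big).
$$
The supports of $\chi_0$ and $\nabla\chi_1$ are at a positive distance $d_0$. On $\{t\le1,\ |x|\ge d_0/2\}$, the kernel $E$ is smooth and its derivatives are bounded uniformly in $b$. We move all derivatives onto $E$. It follows that on $(0,T)\times\operatorname{supp}\nabla\chi_1$ each derivative of $g$ is bounded by $C\|G\|_Q$, whence $\|h_0\|_Q\lesssim\|G\|_Q$. Finally, $\|G\|_Q\le\|a\|_Q$ by Duhamel's formula, and $\|a\|_Q\lesssim\|\partial_1a\|_Q\le m$ by Poincar\'e's inequality. This proves \eqref{h0}.

\subsubsection{Estimate of the remainder}

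We first bound $\omega$. By Lemma \ref{linear}, on each interval $(0,t)\subset(0,T)$,
\begin{align*}
\|y\|_X&\lesssim\|y_0\|_{H^1}+T^{1/2}\|\omega\|_X+T^{1/4}\|y\|_X^2,\\
\|\omega\|_X&\lesssim\|\omega_0\|_{H^1}+\|h\|_Q+T^{1/2}\|y\|_X+T^{1/4}\|y\|_X\|\omega\|_X .
\end{align*}
Let $n(t)=T^{1/4}\|y\|_X+T^{3/4}\|\omega\|_X$, the norms being taken on $(0,t)$. Using the second inequality to bound $\|\omega\|_X$ in the first, we find $n\lesssim\varepsilon+Tn+n^2$. Since $n$ is continuous and $n(0^+)\lesssim\varepsilon$, we obtain
\begin{equation}\label{apriori}
T^{3/4}\|\omega\|_X\lesssim\varepsilon .
\end{equation}

The differences $w=y-\tilde y$ and $\eta=\omega-\tilde\omega$ vanish on $\partial\Omega$, have initial values $y_0$ and $\omega_0$, and solve
$$
Lw+(y\cdot\nabla)w+\nabla p=\nabla\times\eta-(y\cdot\nabla)\tilde y,\quad\nabla\cdot w=0,\qquad
M\eta=\nabla\times y-(y\cdot\nabla)\omega-h_0e_3 .
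$$
The energy estimate for $w$ is
\begin{equation}\label{w}
\|w\|_{L^\infty L^2}+\|\nabla w\|_Q\lesssim\|y_0\|+\|\eta\|_Q+\|\tilde y\|_{L^\infty(Q)}\|y\|_Q .
\end{equation}
For $\eta$ we argue by duality. Let $z$ solve $-z_t-\Delta z-b\nabla(\nabla\cdot z)=\eta$, with $z=0$ on $\partial\Omega$ and $z(T)=0$. Then $\|z\|_X\lesssim\|\eta\|_Q$ and
$$
\|\eta\|_Q^2=\langle\omega_0,z(0)\rangle+\int_Q\big(y\cdot\nabla\times z+y_i\omega_j\partial_iz_j-h_0z_3\big).
$$
The integral of the cubic term is at most $\|y\|_Q\|\omega\|_{L^\infty L^6}\|\nabla z\|_{L^2L^3}$. By Lemma \ref{linear}(c),
\begin{equation}\label{eta}
\|\eta\|_Q\lesssim\|\omega_0\|+T^{1/2}(\|y\|_Q+\|h_0\|_Q)+T^{1/4}\|\omega\|_X\|y\|_Q .
\end{equation}
Set $D=\|w\|_Q+T^{1/2}(\|\nabla w\|_Q+\|\eta\|_Q)$. Multiply \eqref{w} and \eqref{eta} by $T^{1/2}$ and use \eqref{ytilde}, \eqref{h0} and \eqref{apriori}. This gives $D\lesssim\|U_0\|+\varepsilon(\|y\|_Q+m)$. As $\|y\|_Q\le m+D$, we conclude that
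\begin{equation}\label{D}
D\lesssim\|U_0\|+\varepsilon m .
\end{equation}

\subsubsection{Estimate of the quadratic terms}

Let $\Phi(t)=(\varphi,\psi)(t)=e^{-(T-t)A}\Phi_*$ be the adjoint state. The field $\Phi_*$ is smooth and compactly supported, so it belongs to every $D(A^k)$, with norms bounded uniformly in $b$. Therefore
\begin{equation}\label{adj}
\|\varphi(t)-\varphi_*\|_{C^2(\overline\Omega)}+\|\psi(t)\|_{C^2(\overline\Omega)}\lesssim T .
\end{equation}
Let $\mathsf R$ be the reflection across a plane containing the $x_3$-axis. It preserves $\Omega$. The map $(\varphi,\psi)\mapsto(\mathsf R\varphi\circ\mathsf R,-\mathsf R\psi\circ\mathsf R)$ commutes with $A$ and fixes $\Phi_*$. Hence $\psi_3$ and $\nabla\cdot\psi$ are odd with respect to $\mathsf R$. Every point lies in such a plane, so
\begin{equation}\label{sym}
\psi_3=0,\qquad\partial_1\psi_1+\partial_2\psi_2=0\qquad\text{in }Q.
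\end{equation}
The control therefore disappears when \eqref{system} is tested against $\Phi$:
\begin{equation}\label{identity}
\langle y(T),\varphi_*\rangle-\langle U_0,\Phi(0)\rangle=\int_Qy_iy_j\partial_i\varphi_j+\int_Qy_i\omega_j\partial_i\psi_j=:I+J .
\end{equation}
Since $\tilde y_3=0$, we have $\tilde y_i\tilde y_j\partial_i\varphi_{*j}=|\tilde y|^2$. With \eqref{adj}, this yields
\begin{equation}\label{I}
I\ge m^2-C(Tm^2+mD+D^2).
\end{equation}

Only $j=1,2$ contribute to $J$. For these indices, the relation $LG=a+b\Delta G$ gives
$$
\tilde\omega_j=b\,\partial_3(\partial_ja+bq_j),\qquad q_j:=\Delta\partial_jG .
$$
We have $L_b\partial_jG=\partial_ja$ in $(0,T)\times\R^3$. The Fourier transform in $x$ and Young's convolution inequality in $t$ give
\begin{equation}\label{q}
\|q_j\|_{L^2H^s(\R^3)}\le\|\partial_ja\|_{L^2H^s(\R^3)}\le\|\tilde y\|_{L^2H^s(\R^3)},\qquad s\in\{0,1/2\}.
\end{equation}
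We split $J$ as
$$
\int_Qy_i\eta_j\partial_i\psi_j+\int_Qw_i\tilde\omega_j\partial_i\psi_j+b\int_Q\tilde y_i\,\partial_i\psi_j\,\partial_3\partial_ja+b^2\int_Q\tilde y_i\,\partial_i\psi_j\,\partial_3q_j=:J_1+J_2+J_3+J_4 .
$$

\paragraph{Estimate of $J_1$ and $J_2$.} By \eqref{adj}, $|J_1|\lesssim T\|y\|_Q\|\eta\|_Q\le(m+D)D$. In $J_2$ we integrate by parts in $x_3$ and use \eqref{q} with $s=0$. This gives $|J_2|\lesssim T(\|w\|_Q+\|\nabla w\|_Q)\,m\le mD$.

\paragraph{Estimate of $J_3$.} Put $c_{1j}=-\partial_2\psi_j$ and $c_{2j}=\partial_1\psi_j$. By \eqref{sym}, the $2\times2$ matrix $(c_{kj})$ is symmetric. Hence
$$
J_3=b\int_Qc_{kj}\,\partial_ka\,\partial_3\partial_ja=-\frac b2\int_Q\partial_3c_{kj}\,\partial_ka\,\partial_ja,
$$
and $|J_3|\lesssim Tm^2$.

\paragraph{Estimate of $J_4$.} By \eqref{adj}, multiplication by $\chi_2\partial_i\psi_j$ has norm at most $CT$ on $H^{1/2}(\R^3)$. We use the duality between $H^{1/2}$ and $H^{-1/2}$, then \eqref{q}, \eqref{ytilde} and Young's inequality with exponents $6/5$ and $6$:
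$$
|J_4|\le CTb^2\|\tilde y\|_{L^2H^{1/2}}^2\le CTb^2m^{5/3}\|h\|_Q^{1/3}\le\tfrac18m^2+CT^6b^{12}\|h\|_Q^2 .
$$

We add these bounds to \eqref{I} and use \eqref{D}. For $\varepsilon_0$ small,
$$
I+J\ge\tfrac12m^2-C\|U_0\|^2-CT^6b^{12}\|h\|_Q^2,\qquad \|y\|_Q^2\le(m+D)^2\le2m^2+C\|U_0\|^2 .
$$
Together with \eqref{identity}, this proves \eqref{drift}.\qed

\subsection{Proof of Proposition \ref{Spectral}}

We first show that an observation which is exponentially small in $\cO_0$ is smaller than any power of $\Lambda$ in all of $\Omega$. The boundary conditions are then exploited through Poincar\'e's inequality.

\subsubsection{Propagation of smallness up to the boundary}

\begin{lemma}\label{prop}
Let $\gamma>0$ and let $N\ge1$ be an integer. Let $\mu$ be large enough, depending on $\Omega,\cO_0,\gamma,N$. If $f\in C^\infty(\overline\Omega)$ satisfies
$$
\|\Delta^nf\|_{L^\infty(\Omega)}\le\mu^{2n}\ \text{ for all }n\ge0,\qquad\|f\|_{C^N(\overline\Omega)}\le\mu^N,\qquad\|f\|_{H^1(\cO_0)}\le \exp(-\gamma\mu^{9/5}),
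$$
then $\|f\|_{L^\infty(\Omega)}\le C_N\mu^{-N/2}$.
\end{lemma}

\begin{proof}
The function $u(x,s)=\sum_{n\ge0}(-1)^ns^{2n}\Delta^nf(x)/(2n)!$ is harmonic in $\Omega\times\R$ and even in $s$. It satisfies $u(\cdot,0)=f$ and $|u|\le e^{\mu|s|}$. Set
$$
S(d)=\sup\{|u(x,s)|:\ x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)\ge d,\ |s|\le d\}.
$$
Choose $r_0\le1$ such that $\Omega$ has an interior tangent ball of radius $r_0$ at each boundary point. By Lemma \ref{cauchy}, $S(r_0/2)\le\exp(-c\mu^{9/5})$. Here and below, $c>0$ may depend on $\gamma$.

We claim that, if $0<2d\le r\le r_0$ and $S(r/2)\le1$, then
\begin{equation}\label{step}
S(d)\le(4r/d)^2\,e^{\mu r}\,S(r/2)^{d/(4r)} .
\end{equation}
Let $(x,s)$ be as in the definition of $S(d)$. If $\operatorname{dist}(x,\partial\Omega)\ge r/2$, then $|u(x,s)|\le S(r/2)$, which is enough. Otherwise, let $x_0$ be a boundary point nearest to $x$, let $\mathbf n$ be the inner unit normal at $x_0$, and let $\xi=(x_0+r\mathbf n,0)\in\R^4$. For $\varrho\le r$, denote by $\mathfrak n(\varrho)^2$ the mean of $u^2$ over the ball with center $\xi$ and radius $\varrho$. Then $\mathfrak n(r/2)\le S(r/2)$ and $\mathfrak n(r)\le e^{\mu r}$.

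Expanding $u$ in spherical harmonics, we see that $\mathfrak n^2$ is a power series with nonnegative coefficients. Thus $\log\mathfrak n$ is convex in $\log\varrho$. Since $r-d/4=2^{-\vartheta}r$ with $d/(4r)\le\vartheta\le1$, we get
$$
\mathfrak n(r-d/4)\le e^{\mu r}S(r/2)^{d/(4r)} .
$$
Moreover, $|(x,s)-\xi|^2\le(r-d)^2+d^2\le(r-d/2)^2$. The mean value property on the ball with center $(x,s)$ and radius $d/4$ gives $|u(x,s)|\le(4r/d)^2\mathfrak n(r-d/4)$. This proves \eqref{step}.

We apply \eqref{step} with $(r,d)=(r_0,\mu^{-3/4})$, and then with $(r,d)=(2\mu^{-3/4},\mu^{-3/2})$. Since $21/20>1$ and $3/10>1/4$, we obtain successively
$$
S(\mu^{-3/4})\le\exp(-c\mu^{21/20}),\qquad S(\mu^{-3/2})\le\exp(-c\mu^{3/10}).
$$
It remains to treat the points $x$ at distance less than $d=\mu^{-3/2}$ from $\partial\Omega$. With $\mathbf n$ as above, the points $x+kd\mathbf n$, $1\le k\le N$, lie in $\Omega$ at distance at least $d$ from $\partial\Omega$. Moreover,
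$$
\Big|\sum_{k=0}^N(-1)^k\binom Nkf(x+kd\mathbf n)\Big|\le C_Nd^N\|f\|_{C^N(\overline\Omega)}\le C_N\mu^{-N/2}.
$$
Hence $|f(x)|\le2^NS(d)+C_N\mu^{-N/2}$, and the lemma follows.
\end{proof}

\subsubsection{Estimate of the observation in the whole domain}

Let $\Lambda\ge1$. By Lemma \ref{linear}(a) and Sobolev's embedding,
\begin{equation}\label{bern}
\|\Phi\|_{C^k(\overline\Omega)}\le C_k\Lambda^{k/2+1}\|\Phi\|\qquad\text{for }\Phi\in E_\Lambda .
\end{equation}
Suppose that $A(\varphi,\psi)=\lambda(\varphi,\psi)$. Taking the curl and the divergence in \eqref{A}, we find that $(\Delta+\lambda)^2+\Delta$ annihilates $\nabla\times\varphi$ and $\nabla\times\psi$, and that $(1+b)\Delta+\lambda$ annihilates $\nabla\cdot\psi$. Since $\Delta=\nabla(\nabla\cdot\ )-\nabla\times\nabla\times$, it follows that
$$
\Delta\big((1+b)\Delta+\lambda\big)\big((\Delta+\lambda)^2+\Delta\big)(\varphi,\psi)=0 .
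$$
Thus $\Delta^4\Phi=\sum_{i=0}^3\Delta^i\big(p_i(A)\Phi\big)$ on $E_\Lambda$, where the polynomials $p_i$ satisfy $|p_i|\lesssim\Lambda^{4-i}$ on $[-1,\Lambda]$. The space $E_\Lambda$ is invariant under $A$. By induction on $n$, starting from \eqref{bern}, there are $C$ and $C_0\ge1$ such that
\begin{equation}\label{iter}
\|\Delta^n\Phi\|_{C^1(\overline\Omega)}\le C\Lambda^{3/2}(C_0\Lambda)^n\|\Phi\|\qquad\text{for all }n\ge0,\ \Phi\in E_\Lambda .
\end{equation}

Assume now that Proposition \ref{Spectral} is false. Then, along a sequence $\Lambda\to\infty$, there are $\Phi\in E_\Lambda$ with
$$
\|\Phi\|=1,\qquad\|BA^j\Phi\|_{H^1(\cO_0)}\le\exp(-\Lambda^{9/10})\quad(0\le j\le3).
$$
In case (a), $b$ may vary along the sequence. We write $f\approx f'$ when $\|f-f'\|=O(\Lambda^{-N})$ for every $N$. For linear combinations of derivatives of the $A^j\Phi$, this relation can be differentiated, by \eqref{bern} and interpolation.

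Let $f$ be a component of $\Lambda^{-5}BA^j\Phi$, with $j\le3$. By \eqref{bern} and \eqref{iter}, Lemma \ref{prop} applies to $f$ with $\mu=(C_0\Lambda)^{1/2}$, $\gamma=C_0^{-9/10}$ and any $N$, once $\Lambda$ is large. Therefore
\begin{equation}\label{negl}
BA^j\Phi\approx0\qquad(0\le j\le3).
\end{equation}

\subsubsection{Estimate of the unobserved components}

Write $A^j\Phi=(\varphi^j,\psi^j)\in\cV$ and $\zeta^j=\nabla\times\varphi^j$. By \eqref{A},
\begin{equation}\label{rec}
\psi^{j+1}=-\Delta\psi^j-b\nabla(\nabla\cdot\psi^j)-\zeta^j,\qquad
\zeta^{j+1}=-\Delta\zeta^j-\nabla(\nabla\cdot\psi^j)+\Delta\psi^j .
\end{equation}
We shall use repeatedly that $\|f\|\lesssim\|\partial_if\|$ for $f\in H_0^1(\Omega)$ and each fixed $i$.

\paragraph{Case (a).} By \eqref{negl}, $\psi^0\approx0$ and $\psi^1\approx0$. By \eqref{rec}, $\zeta^0\approx0$. Since $\|\nabla\varphi^0\|=\|\zeta^0\|$, we get $\Phi\approx0$, which contradicts $\|\Phi\|=1$.

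\paragraph{Case (b).} Fix $i\in\{1,2\}$ and put $s^j=\partial_i(\nabla\cdot\psi^j)$. By \eqref{negl}, $\psi_i^j\approx0$ for $j\le3$. The first equation in \eqref{rec} gives
$$
s^{j+1}=-(1+b)\Delta s^j,\qquad\zeta_i^j\approx-bs^j\quad(j\le2).
$$
The second one then gives $-bs^{j+1}\approx b\Delta s^j-s^j$ for $j\le1$. Eliminating $\Delta s^j$, we get
$$
(1+b)s^j-b^2s^{j+1}\approx0\qquad(j\le1).
$$
Let $\hat\Phi=(1+b-b^2A)\Phi$, and mark with a hat the quantities attached to $\hat\Phi$. We have shown that $\hat\zeta^j_1\approx\hat\zeta^j_2\approx0$ for $j=0,1$. Hence $\Delta\hat\varphi_3^j=\partial_2\hat\zeta_1^j-\partial_1\hat\zeta_2^j\approx0$, and so $\hat\varphi_3^j\approx0$. Returning to $\hat\zeta_1^j$ and $\hat\zeta_2^j$, we find $\partial_3\hat\varphi_2^j\approx\partial_3\hat\varphi_1^j\approx0$. Thus $\hat\varphi^0\approx\hat\varphi^1\approx0$.

By \eqref{A}, $\nabla\times\hat\psi^0=-P\Delta\hat\varphi^0-\hat\varphi^1\approx0$. Since $\hat\psi_1^0\approx\hat\psi_2^0\approx0$, this gives $\partial_1\hat\psi_3^0\approx0$. Therefore $\hat\Phi\approx0$. Under the assumption of Theorem \ref{Two}, $1+b-b^2A$ has a bounded inverse. So $\Phi\approx0$, which is again a contradiction.\qed

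\section{Proof of Theorems \ref{Lower}, \ref{One} and \ref{Two}}\label{S2}

\subsection{Lower bound on the control}

Let $he_3$ be a null control for $U_0=\delta\Phi_*$. If $T$ and $\delta$ are small, then $T+\|U_0\|_{H^1}\le\varepsilon_0/2$. Moreover, by \eqref{adj} and with $C$ as in \eqref{drift},
$$
\langle U_0,e^{-TA}\Phi_*\rangle-C\|U_0\|^2\ge\tfrac12\delta\|\varphi_*\|^2 .
$$
Either $T^{3/4}\|h\|_Q\ge\varepsilon_0/2$, or Proposition \ref{Drift} applies and gives $\frac12\delta\|\varphi_*\|^2\le CT^6b^{12}\|h\|_Q^2$. This proves Theorem \ref{Lower}.\qed

\subsection{Control of the low frequencies of a linear problem}

From now on $\Lambda$ is large, and
$$
\tau=\Lambda^{-1/20},\qquad\kappa=e^{\Lambda\tau}=\exp(\Lambda^{19/20}).
$$
The letter $K$ stands for any quantity of the form $C\exp(C\Lambda^{9/10})$ and may change from line to line. Powers of $\Lambda$ and of $K$ are absorbed in $K$, and $K\le\kappa^{1/2}$ for $\Lambda$ large.

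Fix $\theta,\hat\theta\in C_c^\infty((0,1)\times\cO)$ such that $\theta\ge0$, $\theta=1$ on $[1/3,2/3]\times\cO_0$ and $\hat\theta=1$ on $\operatorname{supp}\theta$. Set $\theta_\Lambda(t,x)=\theta(\Lambda t,x)$ and $\hat\theta_\Lambda(t,x)=\hat\theta(\Lambda t,x)$. The formal adjoints of the observations are
$$
B_1^*\rho=\big(0,(-\partial_2\rho_1,-\partial_1\rho_2,\rho_3)\big),\qquad B_2^*\rho=\big(0,(\rho_1,\rho_2,0)\big).
$$

\begin{proposition}\label{Lin}
Let $B$ and $\Lambda\ge\max(\Lambda_0,1)$ be as in Proposition \ref{Spectral}, and let $Z_0\in\cV$ satisfy $\|Z_0\|_{H^1}=1$. There exists a smooth $\rho$, supported in $\operatorname{supp}\theta_\Lambda$ and with $\|\rho\|_{C^6}\le K$, such that the solution of
$$
Z_t+AZ=B^*\rho,\qquad Z(0)=Z_0,
$$
satisfies $\|Z(\tau)\|_{H^1}\le K/\kappa$.
\end{proposition}

\begin{proof}
On $E_\Lambda$, consider the bilinear form
$$
\mathfrak a(\Psi,\Psi')=\sum_{j\le3,\ |\beta|\le1}\iint\theta_\Lambda\,\partial_t^j\partial_x^\beta Be^{tA}\Psi\cdot\partial_t^j\partial_x^\beta Be^{tA}\Psi' .
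$$
For $0\le t\le1/\Lambda$, the operators $e^{\pm tA}$ have norm at most $e$ on $E_\Lambda$. Hence \eqref{spectral} gives $\|\Psi\|^2\le K\mathfrak a(\Psi,\Psi)$. There is thus $\hat\Psi\in E_\Lambda$, with $\|\hat\Psi\|\le K$, such that $\mathfrak a(\hat\Psi,\Psi)=-\langle Z_0,\Psi\rangle$ for all $\Psi\in E_\Lambda$. Put
$$
\rho=\sum_{j\le3,\ |\beta|\le1}(-1)^{j+|\beta|}\partial_t^j\partial_x^\beta\big(\theta_\Lambda\,\partial_t^j\partial_x^\beta Be^{tA}\hat\Psi\big).
$$
The bound on $\rho$ follows from \eqref{bern}. For $\Psi\in E_\Lambda$,
$$
\langle Z(1/\Lambda),e^{A/\Lambda}\Psi\rangle=\langle Z_0,\Psi\rangle+\iint\rho\cdot Be^{tA}\Psi=0 .
$$
So $Z(1/\Lambda)$ is orthogonal to $E_\Lambda$, and its $H^1$ norm is at most $K$ by Lemma \ref{linear}(b). After time $1/\Lambda$ the evolution is free. Therefore $\|Z(\tau)\|_{H^1}\le Ke^{-\Lambda(\tau-1/\Lambda)}\le K/\kappa$.
\end{proof}

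\subsection{Local controllability of the nonlinear problem}

\subsubsection{The case of one component}

\begin{proposition}\label{Step}
Let $\Lambda$ be large enough, independently of $b\in(0,1]$. Let $U_0\in\cV$ satisfy $\delta:=\|U_0\|_{H^1}\le\kappa^{-8}b^{12}$. There exists $h\in C_c^\infty((0,\tau)\times\cO)$ such that \eqref{system} with $v=he_3$ has a solution on $[0,\tau]$, and
$$
\|h\|_{L^\infty}\le\kappa^3b^{-6}\delta^{1/2},\qquad\|U(\tau)\|_{H^1}\le\kappa^{-1/2}\delta .
$$
\end{proposition}

\begin{proof}
We may assume that $\delta>0$. Let $\rho$ and $Z$ be given by Proposition \ref{Lin} for $B=B_1$ and $Z_0=U_0/\delta$.

\medskip\noindent\emph{The waves.} Let $\nu=\kappa b^{-2}$. For $k$ among the four vectors $(1,0,\pm1)$ and $(0,1,\pm1)$, define the phase $\sigma_k=\nu k\cdot x+\nu^2t$ and the amplitude $\alpha_k$ by
$$
\alpha_{(1,0,\pm1)}=\hat\theta_\Lambda\pm\tfrac14\rho_1,\qquad\alpha_{(0,1,\pm1)}=\hat\theta_\Lambda\mp\tfrac14\rho_2 .
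$$
Set
$$
G=\frac{\delta^{1/2}}{b\,\nu^{7/2}}\sum_k\alpha_k\cos\sigma_k,\qquad
\tilde U=(\tilde y,\tilde\omega)=\big(Y[G],\,W[G]+\nabla\partial_3G\big),\qquad\tilde h=(L^2+\Delta)L_bG .
$$
These functions are smooth and compactly supported in $(0,1/\Lambda)\times\cO$. By \eqref{potential}, $\tilde U_t+A\tilde U=(0,\tilde he_3)$. A space derivative costs a factor $\nu$ and a time derivative a factor $\nu^2$, so
\begin{equation}\label{sizes}
\nu^{1/2}|\tilde y|+\nu^{-1/2}|\tilde\omega|+\nu^{-3/2}|\nabla\tilde\omega|+\nu^{-5/2}|\tilde h|\le K\delta^{1/2}b^{-1}.
\end{equation}
We choose the control
$$
h=\tilde h+\tilde y\cdot\nabla\tilde\omega_3+\delta\rho_3 .
$$
By \eqref{sizes} and the inequality $\delta^{1/2}\le\kappa^{-4}b^6$,
\begin{equation}\label{sizes2}
\|h\|_{L^\infty}\le K\kappa^{5/2}b^{-6}\delta^{1/2}\le\kappa^3b^{-6}\delta^{1/2}\le\kappa^{-1},\qquad\|\tilde U\|_{L^\infty}\le K\kappa^{1/2}b^{-2}\delta^{1/2}\le1 .
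\end{equation}
By Lemma \ref{small}, the solution $U$ exists on $[0,\tau]$.

\medskip\noindent\emph{The mean stress.} Let
$$
F=\big(0,(h-\tilde h)e_3\big)-\cN(\tilde U,\tilde U)=\Big(-P(\tilde y\cdot\nabla)\tilde y,\ \big(-\tilde y\cdot\nabla\tilde\omega_1,\,-\tilde y\cdot\nabla\tilde\omega_2,\,\delta\rho_3\big)\Big).
$$
We claim that, for all $t$ and all $\Phi=(\varphi,\psi)\in D(A)$,
\begin{equation}\label{F}
|\langle F,\Phi\rangle|\le K\delta b^{-2}\|\Phi\|_{H^1},\qquad|\langle F-\delta B_1^*\rho,\Phi\rangle|\le K\delta\kappa^{-1}\|\Phi\|_{H^2}.
\end{equation}
The first bound follows from \eqref{sizes} after an integration by parts. For the second one, note that $b^{-2}\nu^{-1}=\kappa^{-1}$. Thus $|\tilde y|^2\le K\delta/\kappa$, which takes care of the first entry of $F$. It remains to compute $\int_\Omega\tilde\omega_j\,\tilde y\cdot\nabla\psi_j$ for $j=1,2$.

Put $\ell=2+\mathrm i$, $\ell_b=2+2b+\mathrm i$ and $k^\perp=(k_2,-k_1,0)$. The operators $L$ and $L_b$ multiply $e^{\mathrm i\sigma_k}$ by $\nu^2\ell$ and $\nu^2\ell_b$. Hence, uniformly in $(t,x)$,
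\begin{align*}
\tilde y&=\delta^{1/2}b^{-1}\nu^{-1/2}\Big(\sum_k\alpha_k\operatorname{Re}(\mathrm i\ell_be^{\mathrm i\sigma_k})\,k^\perp+O(K/\nu)\Big),\\
\tilde\omega_j&=\delta^{1/2}b^{-1}\nu^{1/2}\Big(-b\sum_k\alpha_k\operatorname{Re}(\ell e^{\mathrm i\sigma_k})\,k_jk_3+O(K/\nu)\Big),\qquad j=1,2.
\end{align*}
The remainders contribute $O(K\delta/\kappa)$ to $\tilde\omega_j\tilde y$. The product of the two sums consists of a nonoscillating part and of terms with phases $\sigma_k+\sigma_{k'}$, or $\sigma_k-\sigma_{k'}$ with $k\ne k'$. These phases have nonzero spatial frequency. After one integration by parts, the corresponding integrals are $O(K\delta\kappa^{-1}\|\psi\|_{H^2})$.

Since $\frac12\operatorname{Re}(\mathrm i\ell_b\bar\ell)=b$, the nonoscillating part of $\tilde\omega_j\tilde y$ is
$$
-\delta\sum_k\alpha_k^2\,k_jk_3\,k^\perp=
\begin{cases}\delta\rho_1e_2&\text{if }j=1,\\ \delta\rho_2e_1&\text{if }j=2.\end{cases}
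$$
Its contribution is $\delta\int_\Omega(\rho_1\partial_2\psi_1+\rho_2\partial_1\psi_2)$. This proves \eqref{F}.

\medskip\noindent\emph{The remainder.} The difference $R=U-\tilde U$ solves
$$
R_t+AR+\cN(U,R)+\cN(R,\tilde U)=F,\qquad R(0)=U_0 .
$$
We have $\langle\cN(U,R),R\rangle=0$ and, by \eqref{sizes2}, $|\langle\cN(R,\tilde U),R\rangle|\le\|R\|\,\|\nabla R\|$. The energy estimate and \eqref{F} give, on $(0,\tau)$,
\begin{equation}\label{R}
\|R\|_{L^\infty L^2}+\|R\|_{L^2H^1}\le K\delta b^{-2}.
\end{equation}
For $t\ge1/\Lambda$ we have $R=U$ and $h=0$. By \eqref{R}, there is $t_1\in(1/\Lambda,2/\Lambda)$ with $\|U(t_1)\|_{H^1}\le K\delta b^{-2}$. Lemma \ref{small} then yields
\begin{equation}\label{free}
\|U(\tau)-e^{-(\tau-t_1)A}R(t_1)\|_{H^1}\le K\delta^2b^{-4}\le K\delta/\kappa .
\end{equation}
By Duhamel's formula,
$$
e^{-(\tau-t_1)A}R(t_1)=\delta Z(\tau)+\int_0^{t_1}e^{-(\tau-t)A}F_1(t)\,dt,\qquad F_1:=F-\delta B_1^*\rho-\cN(U,R)-\cN(R,\tilde U).
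$$
An integration by parts gives $|\langle\cN(U',U''),\Phi\rangle|\lesssim\|U'\|\,\|U''\|\,\|\Phi\|_{H^3}$. With \eqref{sizes2}, \eqref{F}, \eqref{R} and Lemma \ref{linear}(a), this implies
$$
\|(A+2)^{-3/2}F_1(t)\|\le K\big(\delta/\kappa+\kappa^{1/2}b^{-4}\delta^{3/2}\big)\le K\delta/\kappa .
$$
For $t\le t_1$ we have $\tau-t\ge\tau/2$, so $(A+2)^2e^{-(\tau-t)A}$ has norm at most $C\tau^{-2}\le K$. The integral above is therefore $O(K\delta/\kappa)$ in $H^1$. Together with \eqref{free} and Proposition \ref{Lin}, this gives $\|U(\tau)\|_{H^1}\le K\delta/\kappa\le\kappa^{-1/2}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{One}]
Take $\Lambda_n=n^{40}$, so that $\tau_n=n^{-2}$ and $\kappa_n=\exp(n^{38})$. Choose $n_0$, independent of $b$, such that $T_*:=\sum_{n\ge n_0}\tau_n<T$ and such that, for $n\ge n_0$, Proposition \ref{Step} applies, $\kappa_{n+1}\le\kappa_n^{17/16}$ and $\kappa_n\ge2^{16}$.

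Let $\|U_0\|_{H^1}\le\kappa_{n_0}^{-8}b^{12}$. We apply Proposition \ref{Step} on consecutive intervals of lengths $\tau_n$, $n\ge n_0$. Let $\delta_n$ be the $H^1$ norm of the state at the start of the interval of index $n$. If $\delta_n\le\kappa_n^{-8}b^{12}$, then
$$
\delta_{n+1}\le\kappa_n^{-1/2}\delta_n\le\kappa_n^{-17/2}b^{12}\le\kappa_{n+1}^{-8}b^{12},
$$
so the construction continues. On this interval the control is bounded by $b^{-6}c_n$, where $c_n=\kappa_n^3\delta_n^{1/2}$, and
$$
c_{n+1}\le\kappa_n^{3/16-1/4}c_n\le c_n/2 .
$$
Hence $\|h\|_{L^\infty}\le\kappa_{n_0}^3b^{-6}\|U_0\|_{H^1}^{1/2}$. By Lemma \ref{small}, the $X$ norms of $U$ on the successive intervals are summable. Thus $U$ is a strong solution on $[0,T_*]$ with $U(T_*)=0$. We extend $U$ and $h$ by zero up to time $T$.
\end{proof}

\subsubsection{The case of two components}

\begin{proof}[Proof of Theorem \ref{Two}]
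No waves are needed here. Let $\Lambda$ be large and $0<\delta:=\|U_0\|_{H^1}\le\kappa^{-8}$. Apply Proposition \ref{Lin} with $B=B_2$ and $Z_0=U_0/\delta$, and take $v=\delta(\rho_1,\rho_2,0)$. By Lemma \ref{small}, the solution exists on $[0,\tau]$ and $\|U-\delta Z\|_X\le K\delta^2$. Therefore
$$
\|v\|_{L^\infty}\le\kappa\delta,\qquad\|U(\tau)\|_{H^1}\le\kappa^{-1/2}\delta .
$$
We iterate as in the previous proof, with $c_n=\kappa_n\delta_n$ and with $n_0$ now depending on $b$. Since $c_{n+1}\le\kappa_n^{1/16-1/2}c_n\le c_n/2$, we obtain a null control with $\|v\|_{L^\infty(Q)}\le\kappa_{n_0}\|U_0\|_{H^1}$.
\end{proof}

\appendix
\section{Standard estimates}

In the first two lemmas, the constants are independent of $b\in[0,1]$ and $T\in(0,1]$.

\begin{lemma}\label{linear}
\begin{itemize}
\item[(a)] The operator $A$ is self-adjoint in $\cH$, has compact resolvent, and $A\ge-1$. The norm $\|(A+2)^{1/2}\cdot\|$ is equivalent to the $H^1$ norm on $\cV$. For every integer $k\ge0$, $\|\Phi\|_{H^k}\le C_k\|(A+2)^{k/2}\Phi\|$ on the domain of $(A+2)^{k/2}$.
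\item[(b)] Let $A_0$ be $A$, the Stokes operator, or $-\Delta-b\nabla(\nabla\cdot\ )$ with Dirichlet conditions. If $z_t+A_0z=f$ and $z(0)$ belongs to the form domain of $A_0$, then $\|z\|_X\lesssim\|z(0)\|_{H^1}+\|f\|_Q$.
\item[(c)] $\|\nabla z\|_{L^2L^3}\lesssim T^{1/4}\|z\|_X$ and $\|(y\cdot\nabla)z\|_Q\lesssim T^{1/4}\|y\|_X\|z\|_X$.
\end{itemize}
\end{lemma}

\begin{proof}
The curl maps $H_0^1(\Omega)^3$ into $H$, and $A$ is associated with the quadratic form
$$
\|\nabla\varphi\|^2+\|\nabla\psi\|^2+b\|\nabla\cdot\psi\|^2-2\langle\psi,\nabla\times\varphi\rangle\qquad\text{on }\cV .
$$
The last term is at most $2\|\psi\|\|\nabla\varphi\|$ in absolute value. This gives the lower bound and the equivalence of norms. The description of $D(A)$ and the $H^k$ bounds follow by induction from elliptic regularity for the Stokes system \cite[Chapter I]{T} and for the Lam\'e system, which is strongly elliptic uniformly in $b$. For (b), multiply the equation by $(A_0+2)z$. For (c), use $\|\nabla z\|_{L^3}^2\lesssim\|z\|_{H^1}\|z\|_{H^2}$ and $H^1\subset L^6$.
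\end{proof}

\begin{lemma}\label{small}
There exists $\varepsilon_1>0$ with the following property. Let $U_0\in\cV$ and $f\in L^2(0,T;\cH)$ satisfy $\sigma:=\|U_0\|_{H^1}+\|f\|_Q\le\varepsilon_1$. Then the problem $U_t+AU+\cN(U,U)=f$, $U(0)=U_0$, has a unique solution on $[0,T]$. Moreover, $\|U\|_X\lesssim\sigma$ and $\|U-U^{\rm lin}\|_X\lesssim\sigma^2$, where $U^{\rm lin}$ solves the same problem without $\cN$.
\end{lemma}

\begin{proof}
Existence and the bounds follow from the contraction principle and Lemma \ref{linear}(b),(c). The same estimates, applied to the difference of two solutions on short intervals, give uniqueness.
\end{proof}

The last lemma is the classical interior H\"older stability for the Cauchy problem for the Laplace equation; see \cite{ARRV}.

\begin{lemma}\label{cauchy}
Let $\mathcal K$ be a compact subset of $\Omega\times(-1,1)$. There exist $C>0$ and $\vartheta\in(0,1)$ such that every bounded harmonic function $u$ in $\Omega\times(-1,1)$ with $\partial_su(\cdot,0)=0$ satisfies
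$$
\sup_{\mathcal K}|u|\le C\,\|u(\cdot,0)\|_{H^1(\cO_0)}^{\vartheta}\,\|u\|_{L^\infty(\Omega\times(-1,1))}^{1-\vartheta}.
$$
\end{lemma}

\end{document}
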